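# MOST PROBABLE DENSITIES FOR FIRST ORDER TENSOR PRODUCT GAUSSIAN PROCESS PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum a posteriori (MAP) method for density estimation determines a most probable logarithm of the density. It is asked whether the result is also a most probable density, in the sense of the posterior mass of small $L_p$-balls. The question is answered for all $d$, all $1\le p\le\infty$, and all data, for the Gaussian priors on $[0,1]^d$ whose covariance is a product of Dirichlet Green's functions of $-\partial^2+\beta^2$. For $p<2$ the posterior has no weak mode. For $p>2$ its only weak mode is the uniform density, whatever the data. For $p=2$ there is no weak mode if $d\ge2$, while for $d=1$ the MAP estimate is a strong mode and the only weak mode. In the last case exact asymptotics of the ball masses are obtained, uniformly in the center.

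**Key words.** density estimation, maximum a posteriori, small ball probabilities, Onsager–Machlup functional

**AMS subject classifications.** Primary, 62G07; Secondary, 60G15, 65C60

## 1. Introduction.

> … that will be the most probable system of values of the unknown quantities … in which the sum of the squares of the differences between the observed and computed values … is a minimum.
> *C. F. Gauss, "Theoria Motus"* [1].

Gauss identifies a most probable value with the solution of a minimization problem, and the maximum a posteriori (MAP) method rests on the same identification. In density estimation one writes the unknown density as $f_u=e^u/\int e^u$, gives $u$ a Gaussian process prior, and minimizes a penalized negative log likelihood $J(u)$. The model goes back to Leonard [2]. Griebel and Hegland [3], building on [4], derive $J$ from the Cameron–Martin formula and minimize it with finite elements.

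Two different spaces appear in [3]. The mode is defined for the function $u$, but the object of interest is the density $f_u$, whose error is discussed in $L_1$ and $L_2$. This suggests a question. Is the MAP estimate a most probable *density*, that is, do small $L_p$-balls around it carry more posterior mass than those around any other density? For the priors used in the computations of [3] we obtain the following answer. The table lists all weak modes of the posterior.

| | $1\le p<2$ | $p=2$ | $2<p\le\infty$ |
|---|---|---|---|
| $d=1$ | none | the MAP estimate | the uniform density |
| $d\ge2$ | none | none | the uniform density |

There is no mode for the Hellinger distance either. For $d=1$ and $p=2$ the ball masses are asymptotically proportional to $e^{-J}$. The nonlinear map $u\mapsto f_u$ then produces no Jacobian correction at all, and the MAP estimate is even a strong mode.

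The dependence of modes on the parametrization is familiar in finite dimensions [5]. For function spaces, small ball modes were developed in [6, 7, 8, 9]. Lambley's theorem [10] for Gaussian priors on separable Banach spaces shows that the minimizer of $J$ is a strong mode for supremum norm balls around $u$. It does not apply to balls of densities, whose preimages are not translates of one set. The closest results for nonlinear changes of geometry show degeneration. Selk [11] shows, under a small ball assumption, that a nonconstant conformal change of the metric destroys the Onsager–Machlup functional. Lambley, Sullivan, and Taylor [12] show that for a Gaussian vector divided by its Hilbert norm this functional is finite only on the leading eigenspace. We know of no earlier determination of the modes of a logistic Gaussian posterior in an $L_p$-space of densities.

We draw on two further lines of work. Weighted small ball constants for Brownian motion are due to Li [13] and Lifshits and Linde [14]; for tensor products in $L_2$ see [15, 16]. In one dimension we use a change of variables for the Malliavin–Shavgulidze measure, in the form proved by Bauerschmidt, Losev, and Wildemann [17]. Related transformations are studied in [18].

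Section 2 contains the definitions and the main theorem. Section 3 gives the leading order of the ball masses, which decides the cases $p\ne2$. Section 4 treats $p=2$, $d\ge2$ by means of the next order. Section 5 gives the exact asymptotics in one dimension, and section 6 gives two examples.

## 2. Posterior modes in spaces of densities.

Let $T=[0,1]^d$, $\alpha>0$, and $\beta\ge0$. Let $k$ be the Green's function of $-\partial^2+\beta^2$ on $[0,1]$ with Dirichlet boundary conditions. The prior $U$ is the continuous centered Gaussian field with covariance $\alpha^{-1}\prod_{j=1}^d k(s_j,t_j)$. Its Cameron–Martin space $H$ is the $d$-fold tensor product of $H_0^1[0,1]$. For $d=1$ one has $\|u\|_H^2=\alpha\int(u'^2+\beta^2u^2)$. Put
$$f_u=e^{u-\gamma(u)},\qquad \gamma(u)=\log\int_Te^u\,dt. \tag{1}$$
The data $x_1,\dots,x_n\in T$, $n\ge0$, are fixed, and the likelihood is $\rho(u)=\prod_if_u(x_i)\le e^{2n\|u\|_\infty}$. The MAP estimate is $f_{\hat u}$, where $\hat u\in H$ minimizes the strongly convex functional
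$$J(u)=\tfrac12\|u\|_H^2-\sum_{i=1}^nu(x_i)+n\gamma(u). \tag{2}$$

### 2.1. Weak and strong modes.

Let $\mathcal D_p$ be the set of probability densities in $L_p(T)$. For $p=\infty$ we require them to be continuous, since other centers lie outside the support of the posterior. The posterior mass of a ball is
$$m_p(f,\epsilon)=\frac{E\big[\rho(U);\ \|f_U-f\|_p\le\epsilon\big]}{E\rho(U)}. \tag{3}$$

**DEFINITION 1.** *Let $f\in\mathcal D_p$ satisfy $m_p(f,\epsilon)>0$ for all $\epsilon>0$.*

(a) *$f$ is a weak mode if $\limsup_{\epsilon\to0}m_p(g,\epsilon)/m_p(f,\epsilon)\le1$ for every $g\in\mathcal D_p$.*

(b) *$f$ is a strong mode if $\sup_{g\in\mathcal D_p}m_p(g,\epsilon)/m_p(f,\epsilon)\to1$ as $\epsilon\to0$.*

These are the notions of [8] and [6], respectively. Every strong mode is a weak mode.

**THEOREM 1.** *For the prior above and any data, the following hold.*

(a) *If $1\le p<2$, there is no weak mode.*

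(b) *If $2<p\le\infty$, the uniform density is a weak mode, and there is no other.*

(c) *If $p=2$ and $d\ge2$, there is no weak mode.*

(d) *If $p=2$ and $d=1$, then $f_{\hat u}$ is a strong mode, and there is no other weak mode.*

For $n\ge1$ one has $\hat u\neq0$, as is seen by differentiating $J$ at $0$ along a nonnegative bump function which vanishes at the data. The MAP estimate is then a mode if and only if $d=1$ and $p=2$.

### 2.2. Gaussian inequalities.

We use the following facts; see [19] unless another source is given. The sets $A,A'$ are closed, convex, and symmetric, $Y$ is a centered Gaussian vector in a separable Banach space, and $H_1$ is the unit ball of $H$. Write
$$\phi_p(f,\epsilon)=-\log P(\|fU\|_p\le\epsilon),\qquad\phi_p(\epsilon)=\phi_p(1,\epsilon),\qquad L=\log(1/\epsilon).$$

1. *Anderson's inequality.* $P(Y\in y+A)\le P(Y\in A)$, and $P(Y\in A)$ decreases when the covariance increases. Moreover, $\epsilon\mapsto-\log P(Y\in\epsilon A)$ is convex.
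2. *The correlation inequality* [20]. $P(Y\in A\cap A')\ge P(Y\in A)P(Y\in A')$.
3. *The shift inequality.* $P(U\in v+A)\ge e^{-\|v\|_H^2/2}P(U\in A)$ for $v\in H$.
4. *Borell's inequality.* $P(U\in A+MH_1)\ge\Phi\big(M+\Phi^{-1}(P(U\in A))\big)$, where $\Phi$ is the standard normal distribution function.
5. *The entropy bound* [21]. $MH_1$ can be covered by at most $\exp(M^2/2+\phi_\infty(\delta))$ supremum norm balls of radius $2\delta$.

Finally,
$$\phi_2(\epsilon)\asymp\epsilon^{-2}L^{2d-2},\qquad\phi_\infty(\epsilon)=O(\epsilon^{-2}L^{2d-1}). \tag{4}$$
These estimates are proved for the Brownian sheet in [22] and [23]. They carry over to $U$, whose eigenvalues are comparable to those of the sheet and whose covariance is dominated by a multiple of that of the sheet.

## 3. The leading order and the cases $p\ne2$.

### 3.1. Linearization.

Formally $f_{v+w}-f_v\approx f_vw$, so that a ball of densities should behave like a weighted Gaussian ball. To exclude modes we need one direction of this comparison at every center, however irregular. The covering used for this is the usual sieve for Gaussian priors [24].

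**PROPOSITION 1.** *Let $f\in\mathcal D_p$. For sufficiently small $\epsilon$,*
$$-\log m_p(f,\epsilon)\ge\phi_p(f,\epsilon+\epsilon^{1.3})-\epsilon^{-1.9}. \tag{5}$$
*If $f=f_v$ with $v\in H$, then also*
$$-\log m_p(f,\epsilon)\le\phi_p(f,\epsilon-\epsilon^{1.3})+\epsilon^{-1.9}. \tag{6}$$

*Proof.* Put $\delta=\epsilon^{0.7}$ and $M=\epsilon^{-1.1}$. For $y,z\in C(T)$ with $\|z\|_\infty\le2\delta$ one has, with an absolute constant,
$$f_{y+z}=f_y\Big(1+z-\int_Tf_yz\,dt+O(\delta^2)\Big). \tag{7}$$

For (6), let $A$ be the set of $z$ with $\|fz\|_p\le\epsilon-\epsilon^{1.3}$, $\|z\|_\infty\le\delta$, and $|\int fz|\le\delta^2$. By (7), $\|f_{v+z}-f\|_p\le\epsilon$ for $z\in A$. The likelihood is bounded below on $v+A$. The shift and correlation inequalities give
$$-\log P(U\in v+A)\le\phi_p(f,\epsilon-\epsilon^{1.3})+\phi_\infty(\delta)+O(L),$$
and (6) follows from (4).

For (5), Borell's inequality shows that $U$ is within uniform distance $\delta$ of $MH_1$, except on an event of probability at most $e^{-M^2/4}$. By the Cauchy–Schwarz inequality this event has posterior mass $O(e^{-M^2/8})$. It can be ignored, because $\phi_p(f,\epsilon)\le\phi_\infty(\epsilon/\|f\|_p)=o(M^2)$. Outside it one has $\rho(U)\le e^{CM}$.

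Apply the entropy bound to $(M/\delta)^{1/2}H_1$ with radius $(\delta/M)^{1/2}$ and rescale. This gives a $\delta$-net of $MH_1$ with at most $\exp(\epsilon^{-1.8-o(1)})$ elements. We may thus write $U=y+z$ with $y$ in the net and $\|z\|_\infty\le2\delta$. In (7) we may replace $\int f_yz$ by one of $O(1/\delta)$ grid values $c=O(\delta)$.

Suppose now that $\|f_U-f\|_p\le\epsilon$. Then (7) gives first $\|f_y\|_p=O(1)$, next $\|f_y-f\|_p=O(\delta)$, and finally
$$\|f\cdot(U-y-c)+f_y-f\|_p\le\epsilon+O(\delta^2)\le\epsilon+\epsilon^{1.3}.$$
For fixed $y$ and $c$ this confines $fU$ to a shifted ball. Anderson's inequality and summation over $y$ and $c$ yield (5). ∎

### 3.2. Weighted Gaussian balls.

The next estimate is known, and we include a short derivation.

**LEMMA 1.** *For $1\le q<\infty$ one has $\phi_q(\epsilon)\asymp\epsilon^{-2}L^{2d-2}$.*

*Proof.* The eigenfunctions of the covariance are products of sines and hence uniformly bounded. Condition on the absolute values of the coefficients of $U$. Khintchine's inequality bounds the conditional mean of $\|U\|_q^q$ by $C\|U\|_2^q$. Hence $\phi_q(C'\epsilon)\le\phi_2(\epsilon)+\log2$, which gives the upper bound.

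From $\|u\|_2\le\|u\|_1^{1/3}\|u\|_4^{2/3}$ and the correlation inequality one gets $\phi_2(\epsilon)\le\phi_1(\epsilon/K^2)+\phi_4(K\epsilon)$. For large fixed $K$ and small $\epsilon$ the last term is at most $\phi_2(\epsilon)/2$. This gives the lower bound for $q=1$, and thus for all $q$. ∎

From now on let $1/r=1/2+1/p$. The following proof adapts the one-dimensional subdivision argument of [13, 14]. It does not require the precise asymptotics of $\phi_p$.

**PROPOSITION 2.** *Let $1\le p\le\infty$. Then $\phi_p(c\epsilon)\sim c^{-2}\phi_p(\epsilon)$ for every $c>0$. For continuous $f\ge0$,*
$$\lim_{\epsilon\to0}\phi_p(f,\epsilon)/\phi_p(\epsilon)=\|f\|_r^2. \tag{8}$$
*If $p<\infty$ and $0\le f\in L_p$, the lower limit is at least $\|f\|_r^2$.*

*Proof.* Let $\psi$ denote $\phi_p$ for $\beta=0$. Divide $T$ into $N=m^d$ congruent cubes $A$, and assume first that $f$ is constant on each of them.

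Split $H_0^1[0,1]$ orthogonally into the functions vanishing at the nodes $i/m$ and their complement. This gives $k=k_1+k_2$, where $k_1$ consists of the Green's functions of the subintervals and $k_2$ has rank $m-1$. Accordingly $U$ has the law of an independent sum $V+V'$, where $V$ has covariance $\alpha^{-1}k_1^{\otimes d}$. The covariance of $V'$ is dominated by that of a finite sum of independent terms, each a bounded function of one variable times a prior in the other $d-1$ variables. By (4) and Lemma 1, for every $\eta>0$,
$$-\log P(\|V'\|_\infty\le\eta\epsilon)=O(\epsilon^{-2}L^{2d-3})=o(\psi(\epsilon)).$$
The restrictions of $V$ to the cubes, rescaled to $T$, are $N^{-1/2}U_A$, where the $U_A$ are independent priors with parameter $\beta/m$.

Let $\beta=0$. The event $\|fV\|_p\le\epsilon$ says that $\|fS\|_p\le1$, where the step function $S$ has the values $\|U_A\|_p/(\sqrt N\epsilon)$. For a positive step function $s$, the probability that $S\le s$ on $\{f>0\}$ is $e^{-\Sigma(s,\epsilon)}$, where
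$$\Sigma(s,\epsilon)=\sum_{A\subset\{f>0\}}\psi(\sqrt Ns_A\epsilon).$$
Rounding upward gives a finite set $F$, independent of $\epsilon$, of step functions with $\|fs\|_p\le1+\eta$, one of which dominates $S$ on $\{f>0\}$ whenever $\|fS\|_p\le1$. Anderson's inequality and the bound for $V'$ then give
$$\min_{s\in F}\Sigma(s,\epsilon)-\log|F|\le\phi_p(f,\epsilon)\le\Sigma\Big(s^*,\frac{\epsilon}{1+\eta}\Big)+o(\psi(\epsilon)) \tag{9}$$
for every positive step function $s^*$ with $\|fs^*\|_p\le1$.

Take $f=s^*=1$. Use the left inequality with $N$ cubes and the right one with $N'$ cubes. Since $\psi$ is convex and decreasing,
$$N\psi\big((1+\eta)\sqrt N\epsilon\big)\le(1+o(1))\,N'\psi\big(\sqrt{N'}\epsilon/(1+\eta)\big).$$
Every $c>0$ can be written as $(1+\eta)^2\sqrt{N/N'}$ with arbitrarily small $\eta>0$. Hence $\limsup\psi(c\epsilon)/\psi(\epsilon)\le c^{-2}$. The same bound for $1/c$ shows that the limit is $c^{-2}$.

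It follows that $\Sigma(s,\epsilon)\sim\psi(\epsilon)\int_{f>0}s^{-2}$. Hölder's inequality gives $\|f\|_r^2\le\|fs\|_p^2\int_{f>0}s^{-2}$, with equality if $s$ is proportional to $f^{-r/2}$ on $\{f>0\}$. Thus (9) yields $\phi_p(f,\epsilon)/\psi(\epsilon)\to\|f\|_r^2$.

For $\beta>0$ the covariance of $U_A$ lies between $(1+\beta^2/(\pi m)^2)^{-d}$ and $1$ times that for $\beta=0$. The same bounds therefore hold up to this factor, which tends to one when the grid is refined. In particular $\phi_p\sim\psi$. Monotonicity in $f$ extends (8) from step functions to continuous functions.

For the last claim we may truncate $f$ and assume that it is bounded. Choose a step function $g\ge0$ with $\|f-g\|_{2p}\le\eta^2$. Then $\|gU\|_p\le\|fU\|_p+\eta^2\|U\|_{2p}$, so that
$$\phi_p(g,(1+\eta)\epsilon)\le\phi_p(f,\epsilon)+\phi_{2p}(\epsilon/\eta)$$
by the correlation inequality. By Lemma 1 the last term is at most $C\eta^2\phi_p(\epsilon)$ for small $\epsilon$. Now let $\eta\to0$. ∎

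Since $\epsilon^{-1.9}=o(\phi_p(\epsilon))$, the two propositions combine to the following result.

**THEOREM 2.** *Let $1\le p\le\infty$. For every $f\in\mathcal D_p$,*
$$\liminf_{\epsilon\to0}\frac{-\log m_p(f,\epsilon)}{\phi_p(\epsilon)}\ge\|f\|_r^2.$$
*If $f=f_v$ with $v\in H$, the limit exists and equals $\|f\|_r^2$.*

*Proof of Theorem 1(a) and (b).* If $p>2$, then $r>1$, and $\|f\|_r>1$ for every density $f\ne1$. Hence $m_p(f,\epsilon)/m_p(1,\epsilon)\to0$, which proves (b).

If $p<2$, then $r<1$. Let $g_0$ be a smooth density whose support lies in the interior of $T$ and has measure at most $\eta$. Then $g=\eta+(1-\eta)g_0$ equals $f_v$ with $v=\log(g/\eta)\in H$, and $\int g^r\le\eta^r+\eta^{1-r}$. Given $f\in\mathcal D_p$, choose $\eta$ so that $\|g\|_r<\|f\|_r$. Then $m_p(f,\epsilon)/m_p(g,\epsilon)\to0$, which proves (a). ∎

**COROLLARY 1.** *For the Hellinger distance $\|\sqrt f-\sqrt g\|_2$ on $\mathcal D_1$ there is no weak mode.*

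*Proof.* Take square roots in (7). The proof of Proposition 1 then applies with $p=2$ and the weight $\sqrt f/2$ in place of $f$. By Proposition 2 the constant in Theorem 2 becomes $(\int\sqrt f)^2/4$. It is positive for every density and arbitrarily small for the densities $g$ above. ∎

## 4. The $L_2$-norm in two and more dimensions.

For $p=2$ one has $r=1$, and Theorem 2 does not distinguish between densities. We pass to the next order by means of Schatten norms.

Let $K$ be the integral operator with kernel $k^{\otimes d}$. For $f\in L_2$ let $s_j(f)$ be the singular values of the Hilbert–Schmidt operator $fK^{1/2}$. For $q=1+\tau$ with $0<\tau\le1/2$ put
$$N_q(f)=\Big((\pi\tau)^d\sum_js_j(f)^q\Big)^{1/q}.$$
This is a convex function of $f$, and it is multiplicative on tensor products.

**LEMMA 2.** *If $f\in\mathcal D_2$ is a weak mode and $g=f_v$ with $v\in H$, then $N_q(f)^q\le N_q(g)^q+O(\tau^d)$ as $\tau\to0$.*

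*Proof.* By Proposition 1, for small $\epsilon$,
$$\phi_2(f,\epsilon+3\epsilon^{1.3})\le\phi_2(g,\epsilon)+3\epsilon^{-1.9}. \tag{10}$$
Consider
$$\Psi(f,\omega)=-\log Ee^{-\alpha\omega^2\|fU\|_2^2/2}=\tfrac12\sum_j\log\big(1+\omega^2s_j(f)^2\big).$$
For every $\epsilon$ one has $\Psi(f,\omega)\le\alpha\omega^2\epsilon^2/2+\phi_2(f,\epsilon)$, and likewise for $g$. Since $\phi_2(g,\epsilon)=\epsilon^{-2+o(1)}$, this gives $\Psi(g,\omega)\le\omega^{1+o(1)}$. In the identity
$$e^{-\Psi(g,\omega)}=\int_0^\infty e^{-y}P\big(\alpha\omega^2\|gU\|_2^2\le2y\big)\,dy$$
the range $y\le\omega^2$ therefore contributes at least one half for large $\omega$. Hence there is an $\epsilon$ with
$$\alpha\omega^2\epsilon^2/2+\phi_2(g,\epsilon)\le\Psi(g,\omega)+\log(2\omega^2).$$
Both terms on the left are at most $\omega^{1+o(1)}$, which forces $\epsilon=\omega^{-1/2+o(1)}$. With (10) one obtains $\Psi(f,\omega)\le\Psi(g,\omega)+C\omega^{0.96}$ for $\omega\ge1$. For $\omega\le1$ one has $\Psi(f,\omega)\le C\omega^2$. Integrate these bounds against $\omega^{-q-1}d\omega$ and use
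$$\int_0^\infty\log(1+\omega^2s^2)\,\omega^{-q-1}\,d\omega=\frac{\pi s^q}{q\sin(\pi q/2)}.$$
This gives $\sum s_j(f)^q\le\sum s_j(g)^q+O(1)$. ∎

**LEMMA 3.** (a) *For every $f\in\mathcal D_2$ there is a constant $C_f$ with $N_q(f)^q\ge1-C_f\tau$.*

(b) *For every $M$ there is a $v\in H$ with $N_q(f_v)^q\le1-M\tau$ for all sufficiently small $\tau$.*

*Proof.* (a) The Araki–Lieb–Thirring inequality [25] states that $\operatorname{tr}(A^\theta B^\theta A^\theta)\le\operatorname{tr}(ABA)^\theta$ for bounded positive operators and $0<\theta\le1$. Take $A=\min(f,M)$, $B=K$, $\theta=q/2$, and let $M\to\infty$. One gets
$$\sum_js_j(f)^q\ge\int_Tf(t)^q\prod_{i=1}^d\kappa(t_i)\,dt,\qquad\kappa(x)=\sum_{j\ge1}\frac{1-\cos2\pi jx}{(\pi^2j^2+\beta^2)^{q/2}}.$$
Without the cosines the series equals $1/(\pi\tau)+O(1)$. Estimate the cosine terms trivially for $j\le1/\sin\pi x$, and by partial summation for larger $j$. This gives
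$$\pi\tau\kappa(x)\ge\big(1-C\tau(1+|\log\sin\pi x|)\big)_+.$$
Since $f^q\ge f-\tau$ and $\prod(1-a_i)_+\ge1-\sum a_i$ for $a_i\ge0$, it follows that
$$N_q(f)^q\ge1-\tau-C\tau\sum_i\int_Tf(t)\,(1+|\log\sin\pi t_i|)\,dt.$$
The integrals are finite because $f\in L_2$.

(b) We start in one dimension. For an integer $\ell\ge2$ and $0<a<1$, let $g_a$ be the density equal to $1/(\ell t)$ on $[ae^{-\ell},a]$ and zero elsewhere. For $u\in H_0^1[0,1]$ substitute $u(t)=\sqrt t\,y(\log t)$. With $I=[\log a-\ell,\log a]$ one has
$$\int_0^1u'^2\,dt=\int_{-\infty}^0\Big(y'^2+\frac{y^2}4\Big)dx\ge\int_I\Big(y'^2+\frac{y^2}4\Big)dx,\qquad\int_0^1g_a^2u^2\,dt=\frac1{\ell^2}\int_Iy^2\,dx.$$
Comparison with the Neumann problem on $I$ gives $s_{j+1}(g_a)\le(\pi^2j^2+\ell^2/4)^{-1/2}$ for $j\ge0$. Splitting the sum at $j=\ell$, one finds
$$N_q(g_a)^q\le\ell^{-\tau}+3\pi\tau.$$
Average $g_a$ over $a$ against a smooth density with compact support in $(1/2,1)$. The result is a density $g_*\in C_c^\infty(0,1)$, and by convexity it satisfies the same bound.

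In $d$ dimensions put $v=\log(1+g_*^{\otimes d})\in H$, so that $f_v=(1+g_*^{\otimes d})/2$. Since $N_q(1)\le(1+\tau)^d$, convexity gives
$$N_q(f_v)\le1+\tfrac d2(1+3\pi-\log\ell)\,\tau+O(\tau^2).$$
It remains to choose $\ell$ large. ∎

*Proof of Theorem 1(c).* If $f$ were a weak mode, Lemmas 2 and 3 would give $1-C_f\tau\le1-M\tau+O(\tau^d)$ for every $M$. For $d\ge2$ and $M>C_f$ this fails as $\tau\to0$. ∎

## 5. The $L_2$-norm in one dimension.

In this section $d=1$, $\|\cdot\|$ is the norm of $L_2[0,1]$, and functions on $[0,1]$ are extended periodically. Put
$$\lambda=\frac1{2\alpha\epsilon^2},\qquad a(\epsilon)=2\sqrt{\lambda/\pi}\;e^{-\lambda/4},\qquad c_0=\frac{(\sinh\beta/\beta)^{1/2}}{E\rho(U)},$$
with $\sinh\beta/\beta=1$ for $\beta=0$. With a center $f\in\mathcal D_2$ we associate the periodic function $v$ given by
$$e^{-v(t)}=\lambda\int_t^\infty\exp\Big(-\lambda\int_t^sf\Big)ds. \tag{11}$$
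It solves the logistic equation $v'=\lambda(e^v-f)$. Hence $h=e^v$ is a density, and
$$f=h-v'/\lambda,\qquad u_{f,\epsilon}:=v-v(0)\in H. \tag{12}$$
One may regard $h$ as a smoothed version of $f$ at the scale $1/\lambda$. The aim of this section is the following formula.

**THEOREM 3.** *Let $d=1$. As $\epsilon\to0$, uniformly in $f\in\mathcal D_2$,*
$$m_2(f,\epsilon)=c_0\,a(\epsilon)\big(e^{-J(u_{f,\epsilon})}+o(1)\big).$$

### 5.1. A change of variables.

Let $B$ be the Brownian bridge with covariance $\alpha^{-1}(\min(s,t)-st)$. Let $\mathcal X$ be the set of continuous periodic functions $X$ with $\int_0^1e^X=1$, and let $P_0$ be the law of $B-\gamma(B)$ on $\mathcal X$. The posterior law of $\log f_U$ is $c_0\Lambda\,dP_0$, where
$$\Lambda(X)=\exp\Big(\sum_iX(x_i)-\frac{\alpha\beta^2}2\|X-X(0)\|^2\Big).$$
Note that
$$e^{-J(u_{f,\epsilon})}=e^{-\alpha\|v'\|^2/2}\Lambda(v),\qquad J(u_{f,\epsilon})\ge\frac\alpha2\|v'\|^2-n\|v'\|. \tag{13}$$
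The inequality holds because every element of $\mathcal X$ has a zero, so that $\|v\|_\infty\le\|v'\|$.

For real $\omega\ne0$ define
$$S_{\omega,f}X(t)=X(t)-X(0)+\omega\int_0^t(e^X-f)\,ds.$$
This is a bijection of $\mathcal X$ onto the continuous periodic functions $b$ with $b(0)=0$. Indeed, $S_{\omega,f}X=b$ says that the derivative of $\exp(\omega\int_0^te^X)$ is a constant multiple of $\exp(b(t)+\omega\int_0^tf)$. Integration gives
$$e^{-X(t)}=|\omega|\int_{\omega(s-t)<0}\exp\Big(b(s)-b(t)+\omega\int_t^sf\Big)ds. \tag{14}$$
In particular $S_{-\lambda,f}v=0$. Write $Q(X)=\|e^X-f\|^2$ and $Z(\omega)=(\omega/2)/\sinh(\omega/2)$.

**LEMMA 4.** *The measure*
$$dP_{\omega,f}=\frac1{Z(\omega)}\exp\Big(-\frac{\alpha\omega^2}2\|e^X-f\|^2+\alpha\omega\int_0^1f\,dX\Big)dP_0$$
*is a probability measure under which $S_{\omega,f}X$ has the law of $B$.*

*Proof.* We use the following case of [17, Proposition 11]. Let $\psi$ be an increasing $C^3$-diffeomorphism of $[0,1]$ for which $\psi''/\psi'$ agrees at the two endpoints. Let $\mathcal S_\psi$ be its Schwarzian derivative, and put $c=\log(\psi'(1)/\psi'(0))$ and $Y(t)=\int_0^te^X$. Then
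$$(\psi'(0)\psi'(1))^{-1/2}\exp\Big(\frac{\alpha c^2}2+\alpha\int_0^1\mathcal S_\psi(Y)e^{2X}dt\Big)dP_0$$
is a probability measure under which $\log(\psi\circ Y)'(t)-\log(\psi\circ Y)'(0)-ct$ has the law of $B$.

For $\psi(x)=(e^{\omega x}-1)/(e^\omega-1)$ one has $c=\omega$ and $\mathcal S_\psi=-\omega^2/2$. This is the claim for $f=1$. For general $f$, multiply by the Cameron–Martin density
$$\exp\Big(\alpha\omega\int_0^1(f-1)\,d(S_{\omega,1}X)-\frac{\alpha\omega^2}2\|f-1\|^2\Big)$$
and complete the square. ∎

We study the posterior through the measures
$$d\nu_\omega=Z(\omega)^{-1}e^{-\alpha\omega^2Q/2}\Lambda\,dP_0=\Lambda\sqrt{dP_{\omega,f}\,dP_{-\omega,f}}.$$
Let $\varpi(x)=(x\log(e+1/x))^{1/2}$ and $[b]=\sup_{s<t}|b(t)-b(s)|/\varpi(t-s)$. The oscillation of a periodic function $b$ is at most $2[b]$. By the theorems of Lévy and Fernique, $[B]$ has a Gaussian tail.

With $B^\pm=S_{\pm\omega,f}X$ one has $X-X(0)=(B^++B^-)/2$. Hence
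$$\|X\|_\infty\le[B^+]+[B^-],\qquad\Lambda(X)\le e^{n[B^+]}e^{n[B^-]}. \tag{15}$$
Lemma 4 and two applications of the Cauchy–Schwarz inequality now give, for measurable $A\subset\mathcal X$,
$$\nu_\omega(A)\le C\,P_{\omega,f}(A)^{1/4}P_{-\omega,f}(A)^{1/4}. \tag{16}$$
Here and below, constants depend only on $\alpha$, $\beta$, and $n$. Since $\alpha\lambda^2\epsilon^2/2=\lambda/4$, one also has
$$\int_{A\cap\{Q\le\epsilon^2\}}\Lambda\,dP_0\le Z(\lambda)e^{\lambda/4}\nu_\lambda(A)\le C\sqrt\lambda\,a(\epsilon)\,\nu_\lambda(A). \tag{17}$$

Next we replace the center $f$ by $h$. Put $w=X-v$ and $\theta=\omega/\lambda$. Then $\omega(e^X-f)=\omega h(e^w-1)+\theta v'$ and $\int h\,dX=-\int v'hw$. Expanding the square gives the exact identity
$$d\nu_\omega=e^{-\alpha\|v'\|^2/2}\,\Lambda\,e^{-\alpha D_\omega}\,dP_{\omega,h}, \tag{18}$$
where
$$D_\omega(X)=\omega\int_0^1v'h(e^w-1-w)+(\theta-1)\,\omega\int_0^1v'h(e^w-1)+\frac{\theta^2-1}2\|v'\|^2.$$
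By (12),
$$S_{\omega,h}X=S_{\omega,f}X-\theta u_{f,\epsilon}. \tag{19}$$
With $b=S_{\omega,h}X-u_{f,\epsilon}$ and $e_\omega(t,s)=\exp(\omega\int_t^sh)$, formula (14) for the center $h$ becomes
$$e^{-w(t)}=\int_{\omega(s-t)<0}|\omega|h(s)e_\omega(t,s)\,e^{b(s)-b(t)}\,ds. \tag{20}$$
The kernel $|\omega|h(s)e_\omega(t,s)$ is a probability density in $s$ on this half-line.

### 5.2. Regular centers.

Put $\ell=(\log\lambda)^{2/3}$ and $R=\exp((\log\lambda)^{3/4})$. Then $e^{C\ell}=o(R)$ and $R^C=\lambda^{o(1)}$ for every $C$. We write $x\prec y$ if $|x|\le R^Cy$ for large $\lambda$. Call the center $f$ *regular* if
$$\|v\|_\infty\le4\ell\quad\text{and}\quad\|v'\|\le R.$$

For regular centers we realize all the measures $P_{\omega,h}$ with one bridge $B$, by setting $X_\omega=S_{\omega,h}^{-1}B$. The parameter ranges over $\Omega=[\lambda-\lambda^{0.9},\lambda+\lambda^{0.9}]$. The next lemma shows that $\omega$ can serve as a radial coordinate around $f$.

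**LEMMA 5.** *Let $f$ be regular and $\lambda$ large. There is a set $\Gamma$ of paths with $P(B\notin\Gamma)\le e^{-R^3}$ such that, for all $B\in\Gamma$ and $\omega\in\Omega$,*
$$\|X_\omega-v\|_\infty\prec\lambda^{-1/2},\qquad D_\omega(X_\omega)\prec\lambda^{-0.1},$$
$$Q(X_\omega)-\frac1{2\alpha\omega}\prec\lambda^{-3/2},\qquad\frac d{d\omega}Q(X_\omega)+\frac1{2\alpha\omega^2}\prec\lambda^{-9/4}.$$

*Proof.* As a first condition on $\Gamma$ we require $[B]\le R^4$. Then $w=X_\omega-v$ is given by (20) with $b=B-u_{f,\epsilon}$ and $[b]\prec1$. For $j=0,1,2$, the $j$th derivative of the kernel with respect to $\omega$ is bounded by $CR\lambda^{1-j}e^{-\lambda(t-s)/(4R)}$. Moreover $[b]\varpi(x)\le1+\lambda x/(8R)$ for all $x>0$. Hence $\|\partial_\omega^j(e^{-w}-1)\|_\infty\prec\lambda^{-j-1/2}$, and therefore
$$\|\partial_\omega^jw\|_\infty\prec\lambda^{-j-1/2},\qquad j=0,1,2. \tag{21}$$

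Expand $e^{b(s)-b(t)}$ to first order and integrate by parts. Up to a uniform error $\prec\lambda^{-1}$, this gives
$$w(t)=\xi(t)-\int_{-\infty}^te_\omega(t,s)v'(s)\,ds,\qquad\xi(t)=\int_{-\infty}^te_\omega(t,s)\,dB(s).$$
Here $\xi$ is defined pathwise by integration by parts, and $\|\xi\|_\infty\prec\lambda^{-1/2}$. By Young's inequality the operator with kernel $e_\omega$ has norm $\prec\lambda^{-1}$ on periodic $L_2$-functions. Consequently
$$\|w-\xi\|\prec\lambda^{-1},\qquad\|w^2-\xi^2\|\prec\lambda^{-3/2}. \tag{22}$$

The process $\xi$ is centered Gaussian, and $\sqrt\alpha\,dB$ is periodic white noise with its mean removed. Thus the covariance $\mathcal C$ of $\xi$ has operator norm $\prec\lambda^{-2}$, and
$$\alpha\,\mathcal C(t,t)-\int_{-\infty}^te_\omega(t,s)^2\,ds\prec\lambda^{-2}.$$
Since $\int_{-\infty}^t2\omega h(s)e_\omega(t,s)^2ds=1$ and $h(s)-h(t)\prec|s-t|^{1/2}$, one gets
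$$\mathcal C(t,t)-\frac1{2\alpha\omega h(t)}\prec\lambda^{-3/2},\qquad\int_0^1\mathcal C(t,s)^2ds\le\|\mathcal C\|\,\mathcal C(t,t)\prec\lambda^{-3}.$$
For deterministic $\chi$ with $\|\chi\|\prec1$ it follows that
$$\operatorname{Var}\int\chi\xi^2=2\iint\chi(t)\chi(s)\,\mathcal C(t,s)^2\prec\lambda^{-3},\qquad\operatorname{Var}\int\chi\xi\prec\lambda^{-2}.$$

As a second condition on $\Gamma$ we require that, for every integer $\omega\in\Omega$, the variables $\int h^2\xi^2$, $\int v'h\xi^2$, and $\int v'h\xi$ lie within $R^4$ standard deviations of their means. A Gaussian polynomial of degree at most two deviates from its mean by $x$ standard deviations with probability at most $Ce^{-cx}$. Hence $P(B\notin\Gamma)\le C\lambda e^{-cR^4}\le e^{-R^3}$.

Now use (22) together with $\int_0^1h=1$ and $\int_0^1v'=0$. On $\Gamma$ this gives
$$\int h^2w^2-\frac1{2\alpha\omega}\prec\lambda^{-3/2},\qquad\int v'hw^2\prec\lambda^{-3/2},\qquad\int v'hw\prec\lambda^{-1}.$$
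By (21) these bounds extend from integers to all $\omega\in\Omega$. Taylor expansion of $e^w$ and $|\theta-1|\le\lambda^{-0.1}$ yield the claims for $D_\omega$ and for $Q=\|h(e^w-1)+v'/\lambda\|^2$.

Finally, by (21), the second derivative of $Q(X_\omega)-1/(2\alpha\omega)$ is $\prec\lambda^{-3}$. A difference quotient with step $\lambda^{3/4}$ then shows that its first derivative is $\prec\lambda^{-9/4}$. ∎

### 5.3. Exact asymptotics and the mode.

*Proof of Theorem 3.* Call a quantity negligible if it is $O(\lambda^{-K})$ for every $K$, uniformly in $f$.

Suppose first that $f$ is not regular. Then $\|v'\|\ge4\ell$, so that $e^{-J(u_{f,\epsilon})}=o(1)$ by (13). By (17) it suffices to show that $\nu_\lambda(\mathcal X)$ is negligible. Let $G$ be the set of $X$ with $[S_{\pm\lambda,f}X]\le\ell$ for both signs. By (16) and the Gaussian tail of $[B]$, the quantity $\nu_\lambda(\mathcal X\setminus G)$ is negligible. We may therefore assume that $G$ is not empty.

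For $X\in G$, (15) gives $\|X\|_\infty\le2\ell$, and (14) with $\omega=-\lambda$ gives $\|X-v\|_\infty\le2\ell$. Thus $\|v\|_\infty\le4\ell$, and so $\|v'\|>R$. By (19), formula (20) holds with $\omega=-\lambda$ and $b=S_{-\lambda,f}X$. It gives $\|w\|_\infty\le\lambda^{-1/2}e^{C\ell}$ on $G$. Hence
$$|D_\lambda|\le e^{C\ell}\|v'\|\le\|v'\|^2/4\quad\text{on }G.$$
By (18), $\nu_\lambda(G)\le e^{2n\ell-\alpha R^2/4}$, which is negligible.

Now let $f$ be regular. Put $\zeta=1/(2\alpha Q)$, so that the ball is $\{\zeta\ge\lambda\}$. Apply (16) and (17) with $\lambda+\lambda^{1/4}$ in place of $\lambda$. They show that $\{\zeta>\lambda+\lambda^{1/4}\}$ has posterior mass $o(a(\epsilon))$. It remains to find the mass of the shell $A=\{\lambda\le\zeta\le\lambda+\lambda^{1/4}\}$. Put $\varphi=e^{-(\zeta-\lambda)/4}1_A$. We evaluate
$$\mathcal I=\int_\Omega\int_{\mathcal X}\varphi\,d\nu_\omega\,d\omega$$
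in two ways.

First we integrate over $\omega$ for fixed $X$. One has
$$\frac{e^{-\alpha\omega^2Q/2}}{Z(\omega)}=\frac{1-e^{-\omega}}\omega\exp\Big(\frac\zeta4-\frac{(\omega-\zeta)^2}{4\zeta}\Big).$$
Uniformly on $A$, the integral of this expression over $\Omega$ is $(1+o(1))\,2\sqrt{\pi/\lambda}\,e^{\zeta/4}$. Thus
$$\mathcal I=\frac{4+o(1)}{a(\epsilon)}\int_A\Lambda\,dP_0. \tag{23}$$

Next we integrate over $\omega$ for fixed $B$. By (19), Lemma 4, the Cameron–Martin formula, and the Cauchy–Schwarz inequality,
$$P_{\omega,f}(S_{\omega,h}X\notin\Gamma)=P(B-\theta u_{f,\epsilon}\notin\Gamma)\le e^{\alpha\theta^2R^2/2}e^{-R^3/2}.$$
By (16), the event $S_{\omega,h}X\notin\Gamma$ therefore makes a negligible contribution to $\mathcal I$. On its complement we use (18). By Lemma 5, one has $\Lambda(X_\omega)e^{-\alpha D_\omega(X_\omega)}=(1+o(1))\Lambda(v)$ for $B\in\Gamma$. With (13) this gives
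$$\mathcal I=(1+o(1))\,e^{-J(u_{f,\epsilon})}\,E\Big[\int_\Omega\varphi(X_\omega)\,d\omega;\ B\in\Gamma\Big]+o(1).$$
For $B\in\Gamma$, Lemma 5 also shows that $\zeta(X_\omega)-\omega\prec\lambda^{1/2}$ and $\frac d{d\omega}\zeta(X_\omega)=1+o(1)$. So $\omega\mapsto\zeta(X_\omega)$ is increasing, and its range contains $[\lambda,\lambda+\lambda^{1/4}]$. By substitution the inner integral equals $4+o(1)$. Since $J$ is bounded below, $\mathcal I=4e^{-J(u_{f,\epsilon})}+o(1)$. Comparison with (23) completes the proof. ∎

The following consequence identifies $J$ as the Onsager–Machlup functional on $\mathcal D_2$ and contains Theorem 1(d).

**COROLLARY 2.** *Let $d=1$. For every $f\in\mathcal D_2$,*
$$\lim_{\epsilon\to0}\frac{m_2(f,\epsilon)}{c_0\,a(\epsilon)}=\begin{cases}e^{-J(u)}&\text{if }f=f_u\text{ with }u\in H,\\0&\text{otherwise.}\end{cases} \tag{24}$$
*The density $f_{\hat u}$ is a strong mode and the only weak mode. Moreover, if $f_\epsilon\in\mathcal D_2$ and $m_2(f_\epsilon,\epsilon)/\sup_gm_2(g,\epsilon)\to1$, then $f_\epsilon\to f_{\hat u}$ in $L_2$.*

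*Proof.* Suppose that $\|v'\|$ stays bounded along a sequence $\epsilon\to0$. By (12) and weak compactness, $\log f$ is then a periodic $H^1$-function, and $v\to\log f$ uniformly and weakly in $H^1$ along this sequence. So if $f$ is not of the form $f_u$ with $u\in H$, then $\|v'\|\to\infty$, and (24) follows from Theorem 3 and (13).

Let $f=f_u$ with $u\in H$. At extrema of $v$ one has $e^v=f$, so that $e^v\ge\min f>0$ everywhere. Differentiate the logistic equation, multiply by $v'$, and integrate over a period. This gives $\int e^vv'^2=\int f'v'$. Hence $\|v'\|$ is bounded, and $\int fv'^2\to\int f'u'=\int fu'^2$. The convergence $v\to\log f$ is therefore strong in $H^1$, and $J(u_{f,\epsilon})\to J(u)$. This proves (24).

Theorem 3 gives $\sup_gm_2(g,\epsilon)\le c_0a(\epsilon)(e^{-J(\hat u)}+o(1))$, so $f_{\hat u}$ is a strong mode. By (24) and the uniqueness of $\hat u$ there is no other weak mode. For the last claim, Theorem 3 gives $J(u_{f_\epsilon,\epsilon})\to J(\hat u)$. Strong convexity yields $u_{f_\epsilon,\epsilon}\to\hat u$ in $H$, and (12) yields $f_\epsilon\to f_{\hat u}$ in $L_2$. ∎

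## 6. Examples.

### 6.1. The prior at the uniform density.

Let $d=1$, $n=0$, and $\beta=0$. By Lemma 4,
$$Ee^{-\alpha\omega^2\|f_U-1\|_2^2/2}=\frac{\omega/2}{\sinh(\omega/2)}.$$
Thus $\alpha\|f_U-1\|_2^2$ has the limit law of Watson's statistic [26]. Termwise inversion of the Laplace transform gives
$$m_2(1,\epsilon)=\sqrt{\frac2{\pi\alpha\epsilon^2}}\,\sum_{j\ge1}\exp\Big(-\frac{(2j-1)^2}{8\alpha\epsilon^2}\Big).$$
The first term is $a(\epsilon)$. Since $c_0=1$ and $J(0)=0$, this checks the constant in Theorem 3.

### 6.2. Finite element approximations.

Let $\tilde u\in H$ be a conforming finite element approximation of $\hat u$, as computed in [3]. For $d=1$, Corollary 2 gives
$$\lim_{\epsilon\to0}\frac{m_2(f_{\tilde u},\epsilon)}{\sup_gm_2(g,\epsilon)}=e^{-(J(\tilde u)-J(\hat u))}.$$
The error in $J$ thus measures exactly how far the computed density falls short of being most probable in $L_2$. For $p>2$ and any $d$, Theorem 2 gives instead $m_p(f_{\tilde u},\epsilon)/m_p(1,\epsilon)\to0$ whenever $\tilde u\ne0$, on every grid.

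## 7. Concluding remarks.

We have determined all weak $L_p$-modes of the posterior for the tensor product priors of [3]. The exponential map turns a ball around $f$ into a Gaussian ball with weight $f$, whose leading cost is proportional to $\|f\|_r^2$. This cost is the same for all densities $f_v$, $v\in H$, only when $p=2$. For $d\ge2$ the next order still outweighs the likelihood. For $d=1$ the identities $\int h=1$ and $\int v'=0$ remove the geometric terms, and $J$ remains.

These results concern the limit $\epsilon\to0$ for fixed data. They bear on the interpretation of the MAP estimate and not on its statistical accuracy. We have not decided whether the uniform density is a strong mode for $p>2$, and we have not treated priors of other smoothness. For a one-dimensional prior of Hölder index $\sigma$, scaling suggests that the exceptional exponent is given by $\sigma+1/p=1$. We have no proof of this, and the change of variables in section 5 is specific to the Brownian case.
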